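# The Optimal Sample Inflation of SGD over Ridge Regression in Least Squares Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

One pass of stochastic gradient descent (SGD) regularizes a linear model without a penalty, but it may need more data than ridge regression to reach the same accuracy. For Gaussian least squares, Zou et al. (2021b) showed that tail-averaged, constant-stepsize SGD comes within a constant factor of the ridge risk when it has $(1+R^2)\kappa\log(\kappa R\sqrt n)$ times as many samples. Here $n$ is the ridge sample size, $R^2$ is the signal-to-noise ratio, and $\kappa$ measures spectral decay.

We determine the optimal inflation for the same algorithm. (1) In overparameterized problems, an inflation of order
$$\kappa+\frac{R}{\sqrt L+L/\kappa},\qquad L=\log(e+R/\kappa),$$
makes the SGD risk at most the ridge risk, with *no constant-factor loss*. (2) For large $n$, this order is necessary, even if any constant-factor loss and any stepsize are allowed. (3) For *each individual covariance spectrum*, we characterize the sample size that SGD needs, up to constant factors in the two sample sizes.

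## 1 Introduction

Overparameterized models trained by SGD often predict well without an explicit regularizer (Zhang et al., 2017). A common explanation is that the algorithm supplies the regularization. Least squares is a convenient place to test this explanation, because it has a canonical explicit competitor, ridge regression, whose solution path is closely related to the trajectories of gradient methods (Ali et al., 2019, 2020).

Zou et al. (2021b) compared the two methods instance by instance. Suppose the features are Gaussian in dimension $d$, with covariance $H$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Suppose also that ridge regression generalizes with $n$ samples. Their main theorem says that tuned SGD attains the ridge risk up to a constant factor once its sample size $N$ satisfies
$$N\ge(1+R^2)\,\kappa(n)\log\big(\kappa(n)R\sqrt n\big)\,n,\qquad \kappa(n):=\frac{\operatorname{tr}H}{n\lambda_{\min\{n,d\}}}.\tag{1}$$
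They gave examples indicating that some dependence on $R$ and $\kappa(n)$ is needed, but no matching lower bound. This leaves the following question:

> *How many samples does SGD really need in order to do as well as ridge regression?*

**Our Contributions.** We answer this question without changing either estimator.

- For $d\ge n$, we replace (1) by $N\gtrsim n\big[\kappa+R/(\sqrt L+L/\kappa)\big]$. The costs of $\kappa$ and $R$ now add instead of multiplying, the dependence on $R$ is sublinear instead of quadratic, and the factor $\log n$ is gone. The conclusion is also stronger: the SGD risk is at most the ridge risk itself (Theorem 5.1).
- We prove a matching lower bound, including the logarithms, that holds against all constant stepsizes (Theorem 5.2).
- We characterize the required sample size for every fixed spectrum, in any dimension (Theorem 5.3). At bounded signal-to-noise ratio the answer has a short closed form (Theorem 4.1).

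The proofs use two technical results. One is a lower bound on the ridge risk with leading constant one in the weakly learned directions. The other is a pair of SGD risk bounds that together cover every stepsize.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. The relations $\lesssim,\gtrsim,\asymp$ hide such constants. We set $\|w\|_H^2=w^\top Hw$. A maximum or supremum over an empty set is zero.

## 2 Related Work

Dhillon et al. (2013) made an instance-wise comparison with ridge regression in fixed design. Our setting and our question come from Zou et al. (2021b), which is the closest earlier work.

**Excess Risk Bounds for Ridge Regression.** Bartlett et al. (2020) and Tsigler and Bartlett (2023) obtained spectrum-dependent bounds that are sharp up to constants. Zou et al. (2021b) used sign symmetry to derive a lower bound in expectation. We use this symmetry argument and the leave-one-column-out identities from these papers. Our level $\nu$ below is a truncated version of the effective regularization of random matrix theory (see Cheng and Montanari, 2024).

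**Excess Risk Bounds for SGD.** Zou et al. (2021a) extended the analyses of Bach and Moulines (2013) and Jain et al. (2018) to arbitrary spectra. We work with coordinatewise second moments, as in Meterez et al. (2025), and with a discrete form of the Volterra equation of Paquette et al. (2021).

Zhao et al. (2026) showed that error in fast directions is transferred to slow directions during burn-in and survives averaging. This mechanism, which is theirs, is responsible for our dependence on $R$. Their upper and lower bounds match under a feedback condition, which they verify for power-law spectra and for stepsizes $\gamma\lesssim(N\operatorname{tr}H^2)^{-1/2}$. Our Lemma 6.1 gives up constants in the exponents, but needs no feedback condition, and its lower bounds have no stepsize restriction. The latter matters because a single pass can benefit from stepsizes far above $1/\operatorname{tr}H$ (Ranade and Sahai, 2026).

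**Implicit vs. Explicit Regularization.** Later comparisons with ridge regression change the algorithm. Su et al. (2024) precondition SGD and work at constant signal-to-noise ratio. Kahalé (2026) adds an initial penalty to SGD and matches ridge regression up to polylogarithmic factors, for general designs and ridge penalties that are not too small. At bounded signal-to-noise ratio, Wu et al. (2025) show that gradient descent dominates ridge regression up to constants, and Kim et al. (2026) show that principal component regression dominates all monotone spectral filters. Pillaud-Vivien et al. (2018) studied power-law problems on which one pass is suboptimal. These results do not determine the sample inflation of plain SGD.

## 3 Problem Setup and Preliminaries

We observe independent copies of $(x,y)$, where
$$x\sim\mathcal N(0,H),\qquad y=\langle x,w^*\rangle+\xi .$$
The dimension $d$ may be infinite, and $H$ is positive definite with finite trace. The noise $\xi$ is independent of $x$ and has mean zero and variance $\sigma^2>0$. We work in the eigenbasis of $H$ and put $\theta_i=\sqrt{\lambda_i}\,w^*[i]$. For $R>0$, let $\mathcal P(H,R)$ be the set of instances with covariance $H$ and $\|w^*\|_H^2\le R^2\sigma^2$.

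**Constant-Stepsize SGD with Tail-Averaging.** Throughout, $N\ge4$ is even. Starting at $w_0=0$, SGD iterates $w_t=w_{t-1}+\gamma(y_t-\langle x_t,w_{t-1}\rangle)x_t$ with $\gamma>0$. Its expected excess risk is
$$\mathrm{SGDRisk}(N,\gamma)=\mathbb E\Big\|\frac2N\sum_{t=N/2}^{N-1}w_t-w^*\Big\|_H^2 .$$

**Ridge Regression.** For $n$ samples $(X,\mathbf y)$ and $\lambda\ge0$, let
$$\mathrm{RidgeRisk}(n,\lambda)=\mathbb E\big\|(X^\top X+\lambda I)^{-1}X^\top\mathbf y-w^*\big\|_H^2 .$$
At $\lambda=0$ we use the minimum-norm least squares solution.

**Generalizable Regime.** As in Zou et al. (2021b), ridge regression is *generalizable* if $\mathrm{RidgeRisk}(n,\lambda)\le\sigma^2$. Our lower bounds are stated as follows.

**Definition 3.1.** On a given instance, $n$-sample ridge regression *beats $N$-sample SGD by a factor $K$* if there is $\lambda>0$ for which ridge regression is generalizable and
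$$\mathrm{SGDRisk}(N,\gamma)\ge K\cdot\mathrm{RidgeRisk}(n,\lambda)\quad\text{for all }\gamma>0 .$$

## 4 Warm-Up: Bounded Signal-to-Noise Ratio

The answer is simplest when $R$ is a constant. Define
$$d_j=j+\sum_{i>j}\frac{\lambda_i}{\lambda_j},\qquad \Psi(n)=\max_{j:\,d_j\le4n}\Big\{n+\frac{\operatorname{tr}H}{\lambda_j}\log\frac{4en}{d_j}\Big\}.$$

**Theorem 4.1 (Spectrum-wise comparison, closed form).** Let $H$ be arbitrary, $n\ge1$ and $R\ge1$.

(a) Suppose $N\ge C[\log(eR)\Psi(n)+Rn]$. For every $\lambda\ge0$ there is a stepsize $\gamma$ such that $\mathrm{SGDRisk}(N,\gamma)\le8\,\mathrm{RidgeRisk}(n,\lambda)$ on all of $\mathcal P(H,R)$.

(b) There is an instance in $\mathcal P(H,R)$ on which $n'$-sample ridge regression beats $N$-sample SGD by a factor $K$, for all $K\ge1$, $n'\ge CK^2n$ and $N\le c\Psi(n)$.

The condition $d_j\le4n$ selects the directions that ridge regression can learn. The ratio $\operatorname{tr}H/\lambda_j$ is roughly the number of steps SGD needs to halve its error in direction $j$, and the logarithm counts the halvings required.

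**Corollary 4.2.** Let $\lambda_i=i^{-\alpha}$, let $R\ge1$ be fixed, and let $n$ be large. In the sense of Theorem 4.1, the number of samples that SGD needs is

- $O(n)$ if $0\le\alpha<1$, uniformly over finite $d$;
- $\Theta(n\log n)$ if $\alpha=1$ and $d=\Theta(n)$;
- $\Theta(n^\alpha)$ if $\alpha>1$ and $d\ge n$.

For $\alpha\le1$ and $d=O(n)$, Zou et al. (2021b) require $n\log^2n$ samples. Both logarithms can therefore be removed when $\alpha<1$, and exactly one remains when $\alpha=1$ and $d=\Theta(n)$.

## 5 Gaussian Least Squares Problems

We now allow any signal-to-noise ratio. For $\kappa\ge1$, set
$$L=\log(e+R/\kappa),\qquad \mathcal I(\kappa,R)=\kappa+\frac{R}{\sqrt L+L/\kappa}.$$

**Theorem 5.1 (Instance-wise comparison).** Let $n\ge100$, $R>0$ and $\kappa\ge\max\{1,\kappa(n)\}$. Take any instance in $\mathcal P(H,R)$ and any $\lambda\ge0$ for which ridge regression is generalizable. If
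$$N\ge Cn\Big[\mathcal I(\kappa,R)+\mathbf 1\{d<n\}\,\kappa(n)\log\Big(e+\frac{nR^2}{d}\Big)\Big],$$
then there is a stepsize $\gamma$, not depending on $w^*$ or $\sigma$, such that
$$\mathrm{SGDRisk}(N,\gamma)\le\mathrm{RidgeRisk}(n,\lambda).$$

For $d\ge n$ and $R\ge1$, this saves a factor of order at least $R\log n$ over (1). For $d<n$ a logarithmic term cannot be avoided, as Theorem 4.1(b) shows with $j=d$. The next theorem shows that $\mathcal I$ cannot be improved.

**Theorem 5.2 (Worst-case comparison).** Let $K,R\ge1$, $\kappa\ge4$ and $n\ge CK^2RL$. There are a covariance $H$ with $d\ge n$ and $\kappa(n)\le\kappa$, and an instance in $\mathcal P(H,R)$, on which $n$-sample ridge regression beats $N$-sample SGD by a factor $K$ whenever
$$N\le cK^{-2}\,n\,\mathcal I(\kappa,R).$$

For example, the optimal inflation for large $R$ is $\Theta(R/\log R)$ when $\kappa$ is constant. It is $\Theta(R/\sqrt{\log R})$ when $\log R\le\kappa\le\sqrt R$.

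A single number $\kappa(n)$ can be pessimistic for a particular spectrum. To obtain a result that is sharp for each $H$, define for $T>0$
$$F(T)=\sum_i\min\{1,T\lambda_i\},\qquad D(T)=\sum_i\min\{1,T\lambda_i\}^2,$$
$$S(T)=\sum_iT\lambda_i\min\{1,T\lambda_i\},\qquad G(T)=\sum_i(T\lambda_i)^2e^{-T\lambda_i}.$$
Call a level $\nu>0$ *admissible* if $F(1/\nu)\le4n$. For such a level, let
$$k=\#\{i:\lambda_i\ge\nu\},\qquad v=\frac{D(1/\nu)}n,\qquad \varepsilon_i=\frac{\nu^2}{\lambda_i^2}+\frac v{R^2},$$
$$T_\nu=\max_{i\le k}\frac{\log(e+1/\varepsilon_i)}{\lambda_i},\qquad M=\max_{i\le k}\frac1{\lambda_i\varepsilon_i}.$$
Here $\nu$ stands for the effective ridge penalty, $\sigma^2v$ for the ridge variance, and $\varepsilon_i$ for the relative error that SGD may leave in direction $i$. Finally, set
$$\varphi_\nu(T)=S(T)+\frac{D(T)}v+\frac{M\,G(T)}T,\qquad \Phi(n,R)=\sup_{\nu\text{ admissible}}\ \inf_{T>T_\nu}\varphi_\nu(T).$$

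**Theorem 5.3 (Spectrum-wise comparison).** Let $H$ be arbitrary, $n\ge1$ and $R\ge1$.

(a) Suppose $N\ge C\Phi(n,R)$. For every $\lambda\ge0$ there is a stepsize $\gamma$ such that $\mathrm{SGDRisk}(N,\gamma)\le8\,\mathrm{RidgeRisk}(n,\lambda)$ on all of $\mathcal P(H,R)$.

(b) There is an instance in $\mathcal P(H,R)$ on which $n'$-sample ridge regression beats $N$-sample SGD by a factor $K$, for all $K\ge1$, $n'\ge CK^2n$ and $N\le c\Phi(n,R)$. Its parameter $w^*$ has at most two nonzero coordinates.

Part (a) does not assume generalizability. Part (b) gives ridge regression a constant multiple of $n$ samples, so the two parts match up to constant factors in both sample sizes.

## 6 An Overview of the Proof

The argument rests on two lemmas, proved in Appendices A and B. Write $\beta(T)=\sum_i\theta_i^2\min\{1,1/(T\lambda_i)\}$.

**Lemma 6.1 (Risk bounds of SGD).** Let $\tau=\gamma N/2$. If $N\ge24S(\tau)$, then
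$$\mathrm{SGDRisk}\le\sum_i\theta_i^2e^{-2\tau\lambda_i}+\frac CN\Big[D(\tau)\Big(\sigma^2+\sum_i\theta_i^2e^{-\tau\lambda_i/8}\Big)+G(\tau/8)\beta(\tau)\Big].\tag{2}$$
For every $\gamma>0$,
$$\mathrm{SGDRisk}\ge\sum_i\theta_i^2e^{-8\tau\lambda_i}+\frac{G(8\tau)\beta(\tau)}{96N},\tag{3}$$
$$\mathrm{SGDRisk}\ge\frac{\sigma^2}{16N}\max\{D(\tau),\,S(\tau)-N\}.\tag{4}$$

**Lemma 6.2 (Risk bounds of ridge regression).**

(a) There is an absolute constant $c_0>0$ with the following property. For all $H$, $n\ge1$, $\lambda\ge0$ and $R>0$, there is an admissible $\nu$ such that, on all of $\mathcal P(H,R)$,
$$\mathrm{RidgeRisk}(n,\lambda)\ge\sum_{i>k}\frac{\theta_i^2}{(1+\lambda_i/\nu)^3}+c_0\mathcal B,\qquad \mathcal B:=\sum_{i\le k}\varepsilon_i\theta_i^2+v\Big(\sigma^2+\sum_{i>k}\theta_i^2\Big).\tag{5}$$
If $d\ge n\ge100$ and ridge regression is generalizable on some instance in $\mathcal P(H,R)$, one can take $\nu\ge\lambda_n/64$.

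(b) If $n\ge16$, $\mu>0$ and $F(1/\mu)\le n/2$, then
$$\mathrm{RidgeRisk}(n,n\mu)\lesssim\sum_i\theta_i^2\frac{\mu^2}{\lambda_i^2}+\frac{\sigma^2D(1/\mu)}n.\tag{6}$$

**Proof Sketch of Theorem 5.3.** Think of $T\asymp\gamma N$ as the training time. Comparing the lemmas gives four requirements:

1. The initial error must contract enough, so $T>T_\nu$.
2. The iteration must be stable over $N$ steps, so $N\gtrsim S(T)$.
3. Label noise must be averaged out, so $N\gtrsim D(T)/v$.
4. The error transferred to slow directions must be small, so $N\gtrsim MG(T)/T$.

One coordinate of $w^*$ forces the first requirement, and another forces the fourth. Neither coordinate depends on $\gamma$, so one instance defeats all stepsizes.

**Proof Sketch of Theorem 5.1.** The natural time $T\asymp1/\nu$ already needs only $O(n(\kappa+R))$ samples. Training longer can reduce the fourth requirement. The reason is that $G(T)/T$ measures the spectral mass near $1/T$, and the total mass below $\nu$ is at most $4n\nu$. Among about $L$ dyadic choices of $T$, one must therefore meet little mass.

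**Proof Sketch of Theorem 5.2.** We place equal spectral mass on about $L$ consecutive dyadic scales. No training time in this range avoids that mass, and training past it is too expensive because of the stability requirement.

## 7 Conclusions

For overparameterized Gaussian least squares and large $n$, the worst-case sample inflation of constant-stepsize, tail-averaged SGD over ridge regression is $\Theta(\mathcal I(\kappa,R))$. At this order, attaining the ridge risk exactly costs no more than attaining it up to a constant. For an individual spectrum the required sample size is given by $\Phi$. Our proofs use Gaussianity, and we leave the extension to other designs open.

## References

- A. Ali, J. Z. Kolter, R. J. Tibshirani (2019). A continuous-time view of early stopping for least squares regression. *AISTATS*.
- A. Ali, E. Dobriban, R. J. Tibshirani (2020). The implicit regularization of stochastic gradient flow for least squares. *ICML*.
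- F. Bach, E. Moulines (2013). Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *NeurIPS*.
- P. L. Bartlett, P. M. Long, G. Lugosi, A. Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- C. Cheng, A. Montanari (2024). Dimension free ridge regression. *Annals of Statistics*.
- P. S. Dhillon, D. P. Foster, S. M. Kakade, L. H. Ungar (2013). A risk comparison of ordinary least squares vs ridge regression. *JMLR*.
- N. Halko, P.-G. Martinsson, J. A. Tropp (2011). Finding structure with randomness. *SIAM Review*.
- P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, A. Sidford (2018). Parallelizing stochastic gradient descent for least squares regression. *JMLR*.
- N. Kahalé (2026). Stochastic gradient descent with initial regularization. arXiv:2608.22953.
- J. Kim, H. Fu, P. Bartlett, J. D. Lee, J. Wu (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.
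- W. G. Madow (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics*.
- A. Meterez, D. Morwani, C.-A. Oncescu, J. Wu, C. Pehlevan, S. Kakade (2025). A simplified analysis of SGD for linear regression with weight averaging. *OPT Workshop*.
- C. Paquette, K. Lee, F. Pedregosa, E. Paquette (2021). SGD in the large. *COLT*.
- L. Pillaud-Vivien, A. Rudi, F. Bach (2018). Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. *NeurIPS*.
- G. Ranade, A. Sahai (2026). The fourth quadrant: A stylized view of benign misfitting. arXiv:2608.01032.
- J. Su, D. Zou, C. Wu (2024). Improving implicit regularization of SGD with preconditioning for least square problems. arXiv:2403.08585.
- A. Tsigler, P. L. Bartlett (2023). Benign overfitting in ridge regression. *JMLR*.
- J. Wu, P. L. Bartlett, S. M. Kakade, J. D. Lee, B. Yu (2025). Risk comparisons in linear regression: Implicit regularization dominates explicit regularization. arXiv:2509.17251.
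- C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals (2017). Understanding deep learning requires rethinking generalization. *ICLR*.
- Q. Zhao, X. Li, Q. Gu (2026). Settling the burn-in gap: Sharp risk bounds for tail-averaged SGD in linear regression. arXiv:2611.13383.
- D. Zou, J. Wu, V. Braverman, Q. Gu, S. M. Kakade (2021a). Benign overfitting of constant-stepsize SGD for linear regression. *COLT*.
- D. Zou, J. Wu, V. Braverman, Q. Gu, D. P. Foster, S. M. Kakade (2021b). The benefits of implicit regularization from SGD in least squares problems. *NeurIPS*. arXiv:2108.04552.

## Appendix A. Proof of Lemma 6.1

Put $m=N/2$, $\gamma_i=\gamma\lambda_i$ and $\tau_i=m\gamma_i=\tau\lambda_i$. Let $\eta_t=w_t-w^*$ and
$$u_{t,i}=\lambda_i\,\mathbb E\,\eta_t[i]^2,\qquad r_t=\sum_iu_{t,i},\qquad g_t=\sigma^2+r_t .$$
We have $\eta_t=(I-\gamma H)\eta_{t-1}+\gamma\zeta_t$, where $\zeta_t=(H-x_tx_t^\top)\eta_{t-1}+\xi_tx_t$ are martingale differences. The Gaussian fourth-moment formula gives $\mathbb E\,\zeta_t[i]^2=\lambda_i(g_{t-1}+u_{t-1,i})$. Hence
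$$u_{t,i}=(1-2\gamma_i+2\gamma_i^2)u_{t-1,i}+\gamma_i^2g_{t-1},\qquad u_{0,i}=\theta_i^2.\tag{7}$$
By orthogonality of martingale differences, $\mathrm{SGDRisk}=\sum_i\bar u_i$, where
$$\bar u_i=\theta_i^2c_{0,i}^2+\sum_{s=1}^{N-1}\gamma_i^2c_{s,i}^2(g_{s-1}+u_{s-1,i}),\qquad c_{s,i}=\frac1m\sum_{t=\max\{s,m\}}^{N-1}(1-\gamma_i)^{t-s}.\tag{8}$$
Write $W_s=\sum_i\gamma_i^2c_{s,i}^2$.

### A.1 Proof of (2)

We have $\gamma_i\le\max\{1,S(\tau)\}/m\le1/2$. Therefore $0\le c_{s,i}\le\min\{1,1/\tau_i\}$, and $c_{s,i}\le e^{-\gamma_i(m-s)}$ for $s\le m$. It follows that $W_s\le D(\tau)/m^2$ for all $s$, and $W_s\le G(\tau)/m^2$ for $s\le m/2$. An integer $t<m/4$ satisfies $t+1\le m/2$, so (8) gives
$$\mathrm{SGDRisk}\le\sum_i\theta_i^2e^{-2\tau_i}+\frac{2G(\tau)}{m^2}\sum_{t<N}g_t+\frac{2D(\tau)}{m^2}\sum_{m/4\le t<N}g_t.\tag{9}$$

Introduce an index $0$ with $\theta_0=\sigma$ and $\gamma_0=\tau_0=0$. Since $1-2\gamma_i+2\gamma_i^2\le e^{-\gamma_i}$ and $e^{\gamma_i}\le2$, unrolling (7) gives
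$$g_t\le\sum_{j\ge0}\theta_j^2e^{-\gamma_jt}+\sum_{q=1}^t\sum_{i\ge1}2\gamma_i^2e^{-\gamma_iq}g_{t-q}.$$
Iterating this inequality yields
$$g_t\le\sum_{J\ge0}\ \sum_{i_0\ge0;\ i_1,\dots,i_J\ge1}\ \sum_{t_0+\dots+t_J=t}\theta_{i_0}^2\prod_{l=1}^J(2\gamma_{i_l}^2)\prod_{l=0}^Je^{-\gamma_{i_l}t_l},\tag{10}$$
where the $t_l$ are nonnegative integers.

Let $p_0=1$ and $p_i=\min\{1,1/\tau_i\}$. Then
$$\sum_{q=0}^{N-1}e^{-\gamma_iq/2}\le\min\{2m,\,1+2/\gamma_i\}\le3mp_i .$$
Define
$$\rho=6m\sum_{i\ge1}\gamma_i^2p_i=\frac{6S(\tau)}m\le\frac12,\qquad \rho'=6m\sum_{i\ge1}\gamma_i^2p_ie^{-\tau_i/8}\le\frac{384\,G(\tau/8)}m .$$
Letting each $t_l$ in (10) range freely over $[0,N)$ gives
$$\sum_{t<N}g_t\le3m\sum_{j\ge0}\theta_j^2p_j\sum_{J\ge0}\rho^J\le6m\big(\sigma^2+\beta(\tau)\big).$$

When $t_0+\dots+t_J\ge m/4$, we also have
$$\prod_{l=0}^Je^{-\gamma_{i_l}t_l/2}\le e^{-\min_l\tau_{i_l}/8}\le\sum_{l=0}^Je^{-\tau_{i_l}/8}.$$
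Apply this to half of each exponent in (10), and sum the other half freely. We obtain
$$\sum_{m/4\le t<N}g_t\le3m\sum_{j\ge0}\theta_j^2p_j\sum_{J\ge0}\big(\rho^Je^{-\tau_j/8}+J\rho^{J-1}\rho'\big)\le6m\sum_{j\ge0}\theta_j^2e^{-\tau_j/8}+12m\rho'\big(\sigma^2+\beta(\tau)\big).$$
Insert both estimates in (9). The inequalities $G(\tau)\le64G(\tau/8)$ and $G(\tau/8)\le D(\tau)\le S(\tau)\le m$ then give (2). ∎

### A.2 Proof of (3)

For all $z\ge0$ we have $1-2z+2z^2\ge e^{-2z}$. Thus (7) gives $u_{t,i}\ge e^{-2\gamma_i}u_{t-1,i}+\gamma_i^2r_{t-1}$. Consequently
$$u_{m,i}\ge e^{-2\tau_i}\Big(\theta_i^2+\gamma_i^2\sum_{t<m}r_t\Big),\qquad \sum_{t<m}r_t\ge m\sum_j\theta_j^2\frac{1-e^{-2\tau_j}}{2\tau_j}\ge\frac m3\beta(\tau).\tag{11}$$

We claim that $\bar u_i\ge e^{-6\tau_i}u_{m,i}$.

- If $\gamma_i\le1/2$, condition on the first $m$ samples. The $i$-th coordinate of the averaged error has conditional mean $c_{m,i}\eta_m[i]$, and $c_{m,i}\ge(1-\gamma_i)^m\ge e^{-2\tau_i}$. Jensen's inequality gives the claim.
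- If $\gamma_i>1/2$, keep only $s=N-1$ in (8). This gives $\bar u_i\ge(2m)^{-2}u_{N-2,i}\ge(2m)^{-2}e^{-2\tau_i}u_{m,i}$. The claim follows from $2m\le e^m\le e^{2\tau_i}$.

Summing over $i$ and using (11) proves (3). ∎

### A.3 Proof of (4)

For odd $q\le m$ and any $\gamma_i>0$, we have $(1-\gamma_i)^q\le e^{-q\gamma_i}$. Hence
$$m\gamma_ic_{N-q,i}=1-(1-\gamma_i)^q\ge\frac q{2m}\min\{1,\tau_i\}.$$
The squares of the odd integers in $[1,m]$ sum to at least $m^3/8$. So (8) implies
$$\mathrm{SGDRisk}\ge\frac{D(\tau)}{32m}\min_{m-1\le t<N}g_t.\tag{12}$$
Since $g_t\ge\sigma^2$, this proves the first bound in (4).

Let $k'=\#\{i:\tau_i\ge1\}$. Then $k'\le D(\tau)$ and $S(\tau)\le D(\tau)+m\sum_{i\le k'}\gamma_i$. If $\sum_{i\le k'}\gamma_i<2$, the second bound follows from the first.

Otherwise, let $h\le k'$ be the first index with $\sum_{i\le h}\gamma_i\ge2$, and set $P_t=\sum_{i\le h}u_{t,i}/\gamma_i$. By (7),
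$$P_t-P_{t-1}\ge-2r_{t-1}+2g_{t-1}=2\sigma^2 .$$
For $t\ge m-1\ge m/2$, it follows that $r_t\ge\gamma_hP_t\ge m\gamma_h\sigma^2$. Moreover $k'\gamma_h\ge\sum_{h\le i\le k'}\gamma_i\ge\sum_{i\le k'}\gamma_i-2$. Thus (12) gives
$$\mathrm{SGDRisk}\ge\frac{\sigma^2}{32m}\big(D(\tau)+mk'\gamma_h\big)\ge\frac{\sigma^2}{16N}\big(S(\tau)-N\big).\qquad∎$$

## Appendix B. Proof of Lemma 6.2

Write the columns of $X$ as $\sqrt{\lambda_i}z_i$, with independent $z_i\sim\mathcal N(0,I_n)$. Let
$$A=\lambda I+\sum_i\lambda_iz_iz_i^\top,\qquad A_{-i}=A-\lambda_iz_iz_i^\top,\qquad Q_i=(1+\lambda_iz_i^\top A_{-i}^{-1}z_i)^{-1}.$$
The expectation of $(I-X^\top A^{-1}X)H(I-X^\top A^{-1}X)$ is invariant under sign changes of coordinates, so it is diagonal. The Sherman–Morrison formula gives $A^{-1}z_i=Q_iA_{-i}^{-1}z_i$. Whenever these inverses exist, we therefore have $\mathrm{RidgeRisk}=\sum_ib_i\theta_i^2+\sigma^2V$, with
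$$b_i=\mathbb EQ_i^2+\sum_{j\ne i}\mathbb E\big(Q_i\lambda_jz_j^\top A_{-i}^{-1}z_i\big)^2,\qquad V=\sum_j\mathbb E\|\lambda_jA^{-1}z_j\|^2.\tag{13}$$
The formula for $V$ requires only that $A$ be invertible. Define the continuous nonincreasing function $f(\mu)=\lambda/\mu+F(1/\mu)$.

### B.1 Three auxiliary lemmas

**Lemma B.1.** If $f(\mu)\ge p$ for an integer $p\ge n+3$, then for every $i$,
$$\mathbb E\operatorname{tr}A_{-i}^{-1}\le\frac n{\mu(p-n-2)} .$$

*Proof.* Give each $z_j$ with $j\ne i$ the weight $\min\{1,\lambda_j/\mu\}$. Add finitely many fresh standard Gaussian vectors, with weights in $[0,1]$ that sum to $\lambda/\mu$. The total weight is at least $p-1$. Decrease the weights so that it equals $p-1$.

We select vectors by systematic sampling (Madow, 1949). Tile $[0,p-1)$ by half-open intervals whose lengths are the weights. Select the intervals that meet $U+\mathbb Z$, where $U$ is an independent uniform variable on $[0,1)$. Exactly $p-1$ vectors are selected, each with probability equal to its weight.

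The sum $\mathcal W$ of their outer products is Wishart with $p-1$ degrees of freedom, and $A_{-i}\succeq\mu\,\mathbb E[\mathcal W\mid X]$. The claim follows from convexity of $B\mapsto\operatorname{tr}B^{-1}$ and the identity $\mathbb E\,\mathcal W^{-1}=I/(p-n-2)$. ∎

**Lemma B.2.** Suppose $A$ is almost surely invertible and $f(\nu)\le4n$. There are numbers $0\le a_j\le\min\{1,\lambda_j/\nu\}$ with $\sum_ja_j^2\ge nv/8$ such that, for each $j$,
$$\mathbb P\Big(\frac{\lambda_jz_j^\top A^{-1}z_j}{\|z_j\|}\ge\frac{c\,a_j}{\sqrt n}\Big)\ge\frac18 .$$
In particular, $V\gtrsim v$.

*Proof.* Let $h=\lfloor n/2\rfloor$ and $\mu=\max\{\nu,\lambda_{h+1}\}$, with $\lambda_l=0$ for $l>d$. Put $a_j=\min\{1,\lambda_j/\mu\}$. If $\mu=\nu$, then $\sum_ja_j^2=nv$. Otherwise $\sum_ja_j^2\ge h+1\ge nv/8$, because $v\le4$. In both cases, $\lambda+\sum_{l>h}\lambda_l\le\mu f(\mu)\le4n\mu$.

Let $\Pi$ project onto the orthogonal complement of $\{z_l:l\le h,\ l\ne j\}$. Put $\chi=\|\Pi z_j\|^2$ and $u=\Pi z_j/\sqrt\chi$. Then $\chi$ is chi-squared with at least $n/2$ degrees of freedom, and
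$$u^\top Au=\lambda_j\chi+\Delta,\qquad \Delta=\lambda+\sum_{l>h,\ l\ne j}\lambda_l(u^\top z_l)^2,\qquad \mathbb E\Delta\le4n\mu .$$
By Cauchy–Schwarz,
$$\lambda_jz_j^\top A^{-1}z_j\ge\frac{\lambda_j(u^\top z_j)^2}{u^\top Au}=\frac{\lambda_j\chi}{\lambda_j\chi+\Delta}.$$
The Paley–Zygmund inequality gives $\mathbb P(\chi\ge n/8)\ge3/16$. By Markov's inequality, each of the events $\{\Delta>128n\mu\}$ and $\{\|z_j\|^2>32n\}$ has probability at most $1/32$. This proves the probability bound. The bound on $V$ follows from $\|A^{-1}z_j\|\ge z_j^\top A^{-1}z_j/\|z_j\|$. ∎

**Lemma B.3.** If $d\ge n\ge100$ and $V\le1$, then $\mathbb E\operatorname{tr}A_{-i}^{-1}\le64/\lambda_n$ for all $i$.

*Proof.* Let $q=\lfloor n/25\rfloor\ge4$ and $\bar\lambda=\lambda+\sum_{i>n}\lambda_i$. If $\bar\lambda>q\lambda_n$, then $f(\lambda_n)\ge n+q$. Lemma B.1 then gives the claim, since $n/(q-2)\le64$. We show that $\bar\lambda\le q\lambda_n$ would force $V>1$.

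Let $Z=(z_1,\dots,z_n)$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, $B=Z\Lambda Z^\top$ and $\ell=\mathbb E\log\det ZZ^\top$. Recall that $\det ZZ^\top$ is distributed as a product of independent $\chi^2_1,\dots,\chi^2_n$ variables, and that $\mathbb E\log\chi_j^2\ge\log j-2/j$. Hence
$$\ell\ge\log n!-2(1+\log n).$$
Expansion in principal minors gives
$$\mathbb E\det(ZZ^\top+qI)=\sum_{j=0}^n\binom njq^j\frac{n!}{j!}\le n!\sum_{j\ge0}\frac{(nq)^j}{(j!)^2}\le n!\,e^{2\sqrt{nq}}.$$
We have $\mathbb E[A\mid Z]=B+\bar\lambda I$ and $B\succeq\lambda_nZZ^\top$. If $\bar\lambda\le q\lambda_n$, concavity of $\log\det$ and of $\log$ therefore gives
$$\mathbb E\log\frac{\det A}{\det B}\le\mathbb E\log\det\big(I+q(ZZ^\top)^{-1}\big)\le\log n!+2\sqrt{nq}-\ell .$$

The matrix $\Omega=\Lambda Z^\top A^{-1}$ satisfies $V\ge\mathbb E\|\Omega\|_F^2\ge n\,\mathbb E|\det\Omega|^{2/n}$ and $|\det\Omega|=\det B/(|\det Z|\det A)$. By Jensen's inequality and $\log n!\le n\log n-n+1+\log n$,
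$$\log V\ge\log n+\frac{\ell-2\log n!}n-4\sqrt{\frac qn}\ge\frac15-\frac{3(1+\log n)}n>0 .\qquad∎$$

### B.2 Proof of Lemma 6.2(a)

We first show that (5) holds for any $\nu$ such that
$$f(\nu)\le4n\qquad\text{and}\qquad\mathbb E\operatorname{tr}A_{-i}^{-1}\le1/\nu\ \text{ for all }i.\tag{14}$$
Such a $\nu$ is admissible. It satisfies $\mathbb EQ_i^{-1}\le1+\lambda_i/\nu$, so $\mathbb EQ_i^2\ge(1+\lambda_i/\nu)^{-2}$ by Jensen's inequality.

Fix $j\ne i$ and put $Y=\lambda_jz_j^\top A_{-i}^{-1}z_i$. Given all columns except $z_i$, this variable is a centered Gaussian with standard deviation
$$\|\lambda_jA_{-i}^{-1}z_j\|\ge\frac{\lambda_jz_j^\top A^{-1}z_j}{\|z_j\|}.$$
Lemma B.2 thus gives $\mathbb E|Y|^{2/3}\gtrsim(a_j^2/n)^{1/3}$. By Hölder's inequality,
$$\mathbb E[Q_i^2Y^2]\ge\frac{(\mathbb E|Y|^{2/3})^3}{(\mathbb EQ_i^{-1})^2}\ge\frac{c\,a_j^2}{n(1+\lambda_i/\nu)^2},$$
where we may take $c\le1$. Substituting in (13) and using $a_i^2\le\lambda_i/\nu$, we get
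$$b_i\ge\frac{1+(c/n)\sum_{j\ne i}a_j^2}{(1+\lambda_i/\nu)^2}\ge\frac{1+cv/8}{(1+\lambda_i/\nu)^3}.$$
For $i\le k$, the first inequality gives $b_i\ge\nu^2/(4\lambda_i^2)$. For $i>k$, the second gives $b_i\ge(1+\lambda_i/\nu)^{-3}+cv/64$. Together with $V\gtrsim v$ and $\sum_i\theta_i^2v/R^2\le\sigma^2v$, these bounds prove (5).

It remains to choose $\nu$.

*Case I: $\lambda>0$ or $d>4n$.* There is $\nu_0>0$ with $f(\nu_0)=4n$. Lemma B.1 with $p=4n$ shows that $\nu_0$ satisfies (14).

*Case II: $\lambda=0$ and $d\le4n$.* Take $\nu=\lambda_d\min\{1,\sqrt{d/n}/R\}$. This level is admissible, with $k=d$, $v=d/n$ and $\mathcal B\le3\sigma^2v$. So (5) only requires $V\gtrsim v$. For $d\ge n$ this is Lemma B.2. For $d<n$ the estimator is ordinary least squares, and $V=\mathbb E\operatorname{tr}(H(X^\top X)^{-1})\ge d/n$ by Jensen's inequality.

Finally, suppose $d\ge n\ge100$ and ridge regression is generalizable, so that $V\le1$. Set $\nu_0=0$ in Case II. By Lemma B.3, the level $\max\{\nu_0,\lambda_n/64\}$ satisfies (14). ∎

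### B.3 Proof of Lemma 6.2(b)

Split the coordinates into a head $\{i:\lambda_i\ge\mu\}$ and a tail. The head has size $h\le n/2$, and the tail has trace at most $n\mu/2$. Let $Z=(z_1,\dots,z_h)$, and let $X'$ consist of the tail columns of $X$. Terms involving $Z$ are omitted if $h=0$.

We use two standard Gaussian estimates (Halko et al., 2011, Propositions 10.4 and 10.1). For $n-h\ge4$ and $t\ge1$,
$$\mathbb P\Big(\|Z^\dagger\|\ge\frac{e\sqrt n\,t}{n-h+1}\Big)\le t^{-(n-h+1)},\qquad \mathbb E\|X'\|\le\sqrt{n\mu}+\Big(\sum_{i>h}\lambda_i\Big)^{1/2}.$$
Since $n-h\ge n/2\ge8$, the first gives $\mathbb E\|Z^\dagger\|^4\lesssim n^{-2}$. The norm $\|X'\|$ is a $\sqrt\mu$-Lipschitz function of standard Gaussians, so the second gives $\mathbb E\|X'\|^4\lesssim(n\mu)^2$ by Gaussian concentration.

Let $\hat H=X^\top X/n$. A vector $u$ with head part $u_1$ and tail part $u_2$ satisfies
$$u^\top(H+\mu I)u\le\|H^{1/2}u_1\|^2+2\mu\|u\|^2,\qquad H^{1/2}u_1=Z^\dagger(Xu-X'u_2).$$
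By Cauchy–Schwarz,
$$H+\mu I\preceq\Gamma(\hat H+\mu I),\qquad \Gamma=2+\|Z^\dagger\|^2\big(n+\|X'\|^2/\mu\big).$$
Independence of $Z$ and $X'$ gives $\mathbb E\Gamma^2\lesssim1$.

Given $X$, the bias is
$$\mu^2\|(\hat H+\mu I)^{-1}w^*\|_H^2\le\Gamma\mu^2w^{*\top}(\hat H+\mu I)^{-1}w^*\le\Gamma^2\sum_i\theta_i^2\frac{\mu^2}{\lambda_i^2}.$$
The variance is $(\sigma^2/n)\sum_i\lambda_i[(\hat H+\mu I)^{-2}\hat H]_{ii}$. The matrix in brackets is bounded above both by $\Gamma(H+\mu I)^{-1}$ and by $\hat H/\mu^2$. Use the first bound on the head and the second on the tail, and take expectations. This gives (6). ∎

## Appendix C. Proofs of the Comparison Theorems

We use the following elementary facts without comment.

- The functions $F,D,S$ are nondecreasing, $G\le D\le\min\{F,S\}$, and $F(T),S(T)\le T\operatorname{tr}H$.
- Multiplying $T$ by $a\ge1$ multiplies $F$ by at most $a$, and each of $D,S,G$ by at most $a^2$.

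Every admissible level also satisfies
$$\frac kn\le v\le4,\qquad T_\nu<\frac2\nu,\qquad M\le\frac R{2\nu\sqrt v}.\tag{15}$$
The second bound uses $\log(e+z^2)<2z$ for $z\ge1$. The third is the AM–GM inequality applied to $\lambda_i\varepsilon_i$.

### C.1 A general comparison

**Proposition C.1.** Let $\nu$ satisfy (5), let $T>T_\nu$, and let $N\ge C\varphi_\nu(T)$. For a suitable absolute constant $a$, the stepsize $\gamma=2aT/N$ gives $\mathrm{SGDRisk}\le8\,\mathrm{RidgeRisk}$ on $\mathcal P(H,R)$. If $T\ge1/\nu$ or $k=d$, it gives $\mathrm{SGDRisk}\le\mathrm{RidgeRisk}$.

*Proof.* Fix $a\ge8$ with $e^{1-2a}\le c_0/2$, so that $\tau=aT$. Taking $C\ge24a^2$ ensures that (2) applies.

For $i\le k$ we have $T\lambda_i\ge1$, $e^{-T\lambda_i}\le\varepsilon_i$ and $1/\lambda_i\le M\varepsilon_i$. In particular, $e^{-2\tau\lambda_i}\le c_0\varepsilon_i/2$. The bracket in (2) is at most
$$a^2\Big[\Big(S(T)+\frac{MG(T)}T\Big)\sum_{i\le k}\varepsilon_i\theta_i^2+2D(T)\Big(\sigma^2+\sum_{i>k}\theta_i^2\Big)\Big]\le2a^2\varphi_\nu(T)\,\mathcal B .$$
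For $C$ large enough, it follows that
$$\mathrm{SGDRisk}\le\sum_{i>k}\theta_i^2e^{-2aT\lambda_i}+c_0\mathcal B .$$
Compare this with (5). For $i>k$ we always have $1\le8(1+\lambda_i/\nu)^{-3}$. If $T\ge1/\nu$, we have $e^{-2aT\lambda_i}\le(1+\lambda_i/\nu)^{-3}$. If $k=d$, the sum is empty. ∎

### C.2 Proof of Theorem 5.1

Take $\nu$ from Lemma 6.2(a), with $\nu\ge\lambda_n/64$ if $d\ge n$.

*Case I: $d<n$ and $\nu<\lambda_d$.* Here $k=d$ and $v=d/n$. Let $\ell=\log(e+nR^2/d)$ and $T=2\ell/\lambda_d>T_\nu$. Then
$$S(T)\le2n\kappa(n)\ell,\qquad D(T)/v\le n,\qquad M/T\le e^\ell,\qquad G(T)\lesssim de^{-\ell}.$$
So $\varphi_\nu(T)\lesssim n(1+\kappa(n)\ell)$, and Proposition C.1 applies with $k=d$.

*Case II: $d\ge n$, or $d<n$ and $\nu\ge\lambda_d$.* Put $P=F(1/\nu)/n$. We have
$$\frac{\operatorname{tr}H}\nu\le64\kappa n,\qquad P\le\min\{4,\,64\kappa\sqrt v\}.\tag{16}$$
Only the last bound needs explanation. If $d\ge n$, then $P\le\kappa\lambda_n/\nu$ and $\sqrt v\ge\min\{1,\lambda_n/\nu\}\ge\lambda_n/(64\nu)$. If $d<n$, Cauchy–Schwarz gives $P\le\sqrt v$.

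Consider $T\in[2/\nu,\,2e^{L/4}/\nu]$. All these times exceed $T_\nu$, and they satisfy
$$S(T)+\frac{D(T)}v\lesssim\kappa ne^{L/2}=\kappa n\sqrt{e+R/\kappa}\lesssim n\Big(\kappa+\frac RL\Big)\lesssim n\,\mathcal I(\kappa,R).$$
We bound the remaining term of $\varphi_\nu$ in two ways. At $T=2/\nu$, (15) gives $MG(T)/T\le Rn\sqrt v$. On the other hand,
$$\int_{2/\nu}^\infty\frac{G(T)}T\,\frac{dT}T=\sum_i\lambda_ie^{-2\lambda_i/\nu}\le\nu nP .$$
Our interval has logarithmic length $L/4$, so it contains a time with $G(T)/T\le4\nu nP/L$. At that time, $MG(T)/T\le2RnP/(L\sqrt v)$.

Choose the better of the two times. By (16), and because a minimum is at most the geometric mean,
$$\frac{MG(T)}T\le Rn\min\Big\{\sqrt v,\frac{2P}{L\sqrt v}\Big\}\le Rn\min\Big\{\sqrt{\frac8L},\frac{128\kappa}L\Big\}\lesssim\frac{Rn}{\sqrt L+L/\kappa}.$$
Thus $\varphi_\nu(T)\lesssim n\,\mathcal I(\kappa,R)$. Since $T\ge1/\nu$, Proposition C.1 gives the theorem. ∎

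### C.3 Proof of Theorem 5.3

(a) Take $\nu$ from Lemma 6.2(a). If $\Phi>0$, apply Proposition C.1 at a time $T>T_\nu$ with $\varphi_\nu(T)\le2\Phi$. If $\Phi=0$, apply it at a time with $C\varphi_\nu(T)\le4$.

(b) We may assume $\Phi>0$, and (18) below shows that $\Phi<\infty$. Choose an admissible $\nu$ with $\inf_{T>T_\nu}\varphi_\nu(T)\ge\Phi/2$. Then $k\ge1$, because the infimum is zero when $k=0$. Let $i$ and $j$ attain the maxima defining $T_\nu$ and $M$, respectively. Set
$$\sigma=1,\qquad \theta_l^2=\frac v{2\varepsilon_l}\ \text{ for }l\in\{i,j\},\qquad \theta_l=0\ \text{ otherwise}.$$
Since $\varepsilon_l\ge v/R^2$, this instance belongs to $\mathcal P(H,R)$.

Suppose that some stepsize achieves $\mathrm{SGDRisk}\le v/30$, and put $T=8\tau$.

- The first term of (3) gives $e^{T\lambda_i}\ge15/\varepsilon_i$. As $\varepsilon_i\le5$, this exceeds $e+1/\varepsilon_i$. Hence $T>T_\nu$, and in particular $T\lambda_j\ge1$.
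- We then have $\beta(\tau)\ge\theta_j^2/(T\lambda_j)=vM/(2T)$. The second term of (3) gives $MG(T)/T\lesssim N$.
- Inequality (4) and $v\le4$ give $D(T)/v\lesssim N$ and $S(T)\lesssim N$.

Together these imply $N\gtrsim\varphi_\nu(T)\ge\Phi/2$. So for $c$ small enough,
$$\mathrm{SGDRisk}(N,\gamma)>v/30\qquad\text{for all }N\le c\Phi\text{ and }\gamma>0.\tag{17}$$

Now let $n'\ge16n$, $s=(n'/n)^{1/4}$ and $\mu=\nu/s$. Then $F(1/\mu)\le4sn\le n'/2$. By (6),
$$\mathrm{RidgeRisk}(n',n'\mu)\lesssim\frac v{s^2}+\frac{s^2nv}{n'}=2v\sqrt{\frac n{n'}} .$$
For $n'\ge CK^2n$, the ridge risk is therefore at most $v/(30K)\le1$. Combining this with (17) proves the claim. ∎

### C.4 Proof of Theorem 5.2

Let $b=\lceil CK^2\rceil\ge16$, with $C$ from Theorem 5.3(b). Assume $n\ge12bRL$, and put
$$n_0=\Big\lfloor\frac nb\Big\rfloor,\qquad \nu=b\sqrt L,\qquad J=\lceil2L\rceil,\qquad \omega=\min\Big\{1,\frac\kappa{\sqrt L}\Big\},\qquad h=\Big\lfloor\frac{n\omega}{4bJ}\Big\rfloor .$$
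Then $n_0\ge n/(2b)$. Since $J\le3L$ and $L\le2R$, we have $n\omega/(4bJ)\ge R\omega\ge1$. Hence $h\nu\ge n\omega/(24\sqrt L)$.

Let the spectrum of $H$ consist of

- the three eigenvalues $\kappa n/4$, $bRL$ and $\nu$;
- the eigenvalue $1$, with multiplicity $n$;
- the eigenvalue $\nu2^{-l}$, with multiplicity $h2^l$, for each $l=1,\dots,J$.

Each of $bRL+\nu$, $n$ and $Jh\nu$ is at most $\kappa n/4$. So $\operatorname{tr}H\le\kappa n$. Also $d\ge n$ and $\lambda_n\ge1$, which gives $\kappa(n)\le\kappa$.

We evaluate $\varphi_\nu$ at sample size $n_0$. The level is admissible, because
$$F(1/\nu)=3+\frac n\nu+Jh\le\frac{3n}{2b}\le4n_0 .$$
Moreover $D(1/\nu)\le3+n/(b^2L)+h\le n/(2bL)$, so $v\le1/L$. The eigenvalue $bRL$ therefore has $\varepsilon_i\le2/(R^2L)$, and hence $M\ge R/(2b)$. The eigenvalue $\nu$ gives $T_\nu\ge1/\nu$. There are two ranges of $T$ to consider.

- If $1/\nu\le T\le2^J/\nu$, some block has $T\nu2^{-l}\in[1/2,1]$. This block gives $G(T)/T\ge h\nu/(2e)$, so $MG(T)/T\gtrsim nR\omega/(b\sqrt L)$.
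- If $T>2^J/\nu$, then $2^J\ge e^L\ge R/\kappa$ gives $S(T)\ge T\kappa n/4\ge nR/(4b\sqrt L)$.

In both ranges we also have $S(T)\ge\kappa n/(4b\sqrt L)$. Hence
$$\Phi(n_0,R)\gtrsim\frac nb\Big(\frac\kappa{\sqrt L}+\frac{R\omega}{\sqrt L}\Big).$$
Here $\omega/\sqrt L\ge1/(\sqrt L+L/\kappa)$. If $R\le\kappa$, then $L\le2$. If $R>\kappa$, then $R\omega/\sqrt L\ge R/L\ge\kappa/2$. In either case, $\Phi(n_0,R)\gtrsim n\,\mathcal I(\kappa,R)/b$. Since $n\ge bn_0$, Theorem 5.3(b) completes the proof. ∎

### C.5 Proof of Theorem 4.1

By Theorem 5.3, it suffices to show that for $R\ge1$,
$$\Psi(n)\lesssim\Phi(n,R)\lesssim\log(eR)\Psi(n)+Rn.\tag{18}$$
Note that $d_j=F(1/\lambda_j)\ge j$, so $\Psi(n)$ is finite.

*Lower bound.* Fix $j$ with $d_j\le4n$. The level $\nu=\lambda_1$ is then admissible. It has $T_\nu\ge1/\lambda_1$, so the term $D(T)/v$ gives $\Phi\ge n$.

Next put $s=(4n/d_j)^{1/4}\ge1$ and $\nu=\lambda_j/s$. This level is admissible, with $v\le s^2d_j/n=4/s^2$ and $\varepsilon_j\le5/s^2$. For $T>T_\nu$ we have $T\lambda_j\ge\log(e+s^2/5)\ge1$, and hence
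$$S(T)\ge T\sum_{i\le j}\lambda_i\gtrsim\frac{\sum_{i\le j}\lambda_i}{\lambda_j}\log\frac{4en}{d_j}.$$
The remaining eigenvalues contribute at most $d_j\log(4en/d_j)\le4n$ to the $j$-th term of $\Psi$. This proves the lower bound.

*Upper bound.* Let $\nu$ be admissible with $k\ge1$. For $j\le k$ we have $d_j\le4n$ and
$$\frac{d_j}n\le\frac kn+\frac{\sum_{i>k}\lambda_i}{n\lambda_j}\le v+\frac{4\nu}{\lambda_j}\le6R\sqrt{\varepsilon_j}.$$
Therefore $\log(e+1/\varepsilon_j)\lesssim\log(eR)\log(4en/d_j)$. Take $T=2T_\nu\le4/\nu$. Then
$$S(T)\le T\operatorname{tr}H\lesssim\log(eR)\Psi(n),\qquad D(T)/v\le16n .$$

It remains to bound $MG(T)/T$. By (15), the indices $i>k$ contribute at most
$$MT\sum_{i>k}\lambda_i^2\le MT\nu^2nv\le2Rn\sqrt v\le4Rn .$$
Each index $i\le k$ satisfies $(T\lambda_i)^2e^{-T\lambda_i}\lesssim e^{-T_\nu\lambda_k}\le\sqrt{\varepsilon_k}$. For $j\le k$ we have $\lambda_j\sqrt{\varepsilon_j}\ge\lambda_k\sqrt{\varepsilon_k}$ and $T\lambda_k\ge1$, so
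$$T\lambda_j\varepsilon_j\ge\sqrt{\varepsilon_k\varepsilon_j}\ge\sqrt{\varepsilon_kv}/R .$$
Thus $M/T\le R/\sqrt{\varepsilon_kv}$, and the indices $i\le k$ contribute at most $CkR/\sqrt v\le2CRn$. This proves (18). ∎

### C.6 Proof of Corollary 4.2

We use $z\log(4en/z)\le4n$ for $z>0$. If $\alpha<1$, then $\lambda_jd_j\ge d\lambda_d\ge(1-\alpha)\operatorname{tr}H$. Hence $\Psi(n)\le n+4n/(1-\alpha)$.

If $\alpha\ge1$, then $j\le d_j\le4n$ gives $\Psi(n)\le n+(4n)^\alpha\operatorname{tr}H$. For the reverse bound, note that $d_j\le j(1+\log(d/j))$ when $\alpha=1$, and $d_j\le j\alpha/(\alpha-1)$ when $\alpha>1$. In the two stated regimes, $j=\lfloor\delta n\rfloor$ therefore satisfies $d_j\le4n$ for a small constant $\delta>0$. So $\Psi(n)=\Theta(n^\alpha\operatorname{tr}H)$. Finally, $\operatorname{tr}H=\Theta(\log n)$ when $\alpha=1$, and $\operatorname{tr}H=\Theta(1)$ when $\alpha>1$. These orders do not change when $n$ is multiplied by a constant. ∎
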